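\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cost}{cost}

\title{Testing Clusterability with the Fastest Random Walk:\\
Vertex Expansion, Digraphs and Hypergraphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sublinear testers for expansion and clusterability examine the spectrum of a fixed random walk. For vertex expansion, and for conductance in digraphs and hypergraphs, the simple random walk is the wrong one to examine. The right walk is the optimum of a semidefinite program on the whole input. We show that a tester can compete with this optimum without knowing it.

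We work in the bounded-degree model and treat all parameters other than the number $n$ of vertices as constants. For every $\delta>0$, we give an $O(n^{1/2+\delta})$-query tester that accepts graphs of maximum degree $d$ and vertex expansion $\psi$, and rejects graphs that are $\varepsilon$-far from having vertex expansion $c\delta^2\psi^2/\log d$. Here $c$ is an absolute constant. Earlier testers lose a power of $d$. For fixed $\delta$, our threshold matches the Cheeger-type guarantee of polynomial time algorithms that read the entire graph.

With the same number of queries we distinguish graphs that split into $k$ vertex expanders from graphs containing $k+1$ disjoint linear-size sets whose vertex expansion is below that threshold. We also distinguish conductance $\varphi$ from the presence of a cut with two linear-size sides and conductance $c\delta^2\varphi^2/\log(2/\varphi)$ in digraphs (with access to in- and out-neighbors), or $c\delta^2\varphi^2/\log r$ in hypergraphs of rank $r$. These results follow from one theorem, which applies to any family of edge weights described by local linear constraints. Our bounds are on queries, not on running time.
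\end{abstract}

\section{Introduction}

A cluster is a set of vertices that is hard to break apart. What this means depends on how the network can fail. If links fail, the natural measure is conductance. If nodes fail, it is vertex expansion. If links are one-way, or join more than two nodes, it is the conductance of a digraph or a hypergraph. In each case one would like to decide whether a network consists of a few good clusters after seeing only a small part of it.

For conductance in undirected graphs much is known. Following Goldreich and Ron~\cite{GR} and Czumaj, Peng and Sohler~\cite{CPS}, Chiplunkar, Kapralov, Khanna, Mousavifar and Peres~\cite{CKKMP} showed how to distinguish graphs made of $k$ clusters of conductance $\varphi_\inn$ from graphs with $k+1$ large disjoint sets of conductance $\varphi_\out\ll\varphi_\inn^2$. On bounded-degree graphs their tester uses about $n^{1/2+O(\varphi_\out/\varphi_\inn^2)}$ queries. It relies on the fact that a clusterable graph has a gap after the $k$-th eigenvalue of its simple random walk.

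For the other measures this gap is not a good guide. Two expanders of degree $d-1$ joined by a perfect matching have constant vertex expansion but conductance $O(1/d)$. Two expanders glued along $\alpha n$ random vertices have vertex expansion $O(\alpha)$ and conductance $\Omega(\alpha)$. When $1/d\ll\alpha\ll1$, conductance ranks these graphs in the wrong order. Accordingly, the known testers for vertex expansion lose a power of $d$. Czumaj and Sohler~\cite{CS} separate vertex expansion $\psi$ from being far from vertex expansion about $\psi^2/(d^2\log n)$. The analyses in~\cite{KS,NS} remove the factor $\log n$, but still pass through conductance.

An algorithm that reads the whole input can do better by choosing its walk. The fastest symmetric Markov chain on a graph of vertex expansion $\psi$ has spectral gap $\Omega(\psi^2/\log d)$~\cite{KLT,JPV}. Similar inequalities hold for digraphs and hypergraphs~\cite{LTW}. However, the fastest chain is a global object. In the first example above it must favor the matching edges, and these can look like all other edges up to distance $\Omega(\log_d n)$.

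In this work we show that one can nevertheless test against the gap of the best walk with $O(n^{1/2+\delta})$ queries. The tester learns a walk implicitly, one scale at a time, and evaluates it only where needed.

\subsection{Problem Statement}

For a graph $G=(V,E)$ and $S\subseteq V$, let $\Gamma_G(S)$ be the set of vertices outside $S$ with a neighbor in $S$. We call $G$ a \emph{$\psi$-vertex expander} if $|\Gamma_G(S)|\ge\psi|S|$ whenever $|S|\le|V|/2$. The next definition is the vertex analogue of the problem studied in~\cite{CKKMP}.

\begin{definition}
\textbf{VertexPartitionTesting}$(k,\psi_\inn,\psi_\out,\beta)$ asks which of the following holds for a graph on $n$ vertices.
\begin{enumerate}
\item YES: $V$ has a partition into at most $k$ sets, each inducing a $\psi_\inn$-vertex expander.
\item NO: there are disjoint sets $S_1,\dots,S_{k+1}$ with $|S_i|\ge\beta n$ and $|\Gamma_G(S_i)|\le\psi_\out|S_i|$.
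\end{enumerate}
\end{definition}

We solve this problem through a more general one, whose input describes a family of random walks.

\begin{definition}[\textbf{Reweighting system}]
A \emph{$D$-local reweighting system} consists of a set $V$ of $n$ vertices, a set $\I$ of variables, and linear equations $Mx=b$ for $x\in[0,1]^\I$. The entries of $M$ and $b$ lie in $[-1,1]$. Each variable $i$ comes with the Laplacian $L_i$ of a graph on a nonempty set $V_i\subseteq V$, with edge weights in $[0,1]$. We require that
\begin{itemize}
\item $|V_i|\le D$, and each vertex lies in at most $D$ of the sets $V_i$;
\item each equation has between $1$ and $D$ variables, and each variable is in at most $D$ equations.
\end{itemize}
We write $L(x)=\sum_i x(i)L_i$, viewed as a $V\times V$ matrix.
\end{definition}

For example, take one variable for each edge and one slack variable for each vertex, and ask that the variables at each vertex sum to one. The solutions are the symmetric Markov chains on the graph.

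\begin{definition}
A set $S\subseteq V$ is \emph{$\alpha$-sparse} if
\[
\one_S^\top L(x)\one_S\le\alpha|S|+\|Mx-b\|_1\qquad\text{for all }x\in[0,1]^\I.
\]
\textbf{ReweightedPartitionTesting}$(k,\gamma_\inn,\gamma_\out,\beta)$ asks which of the following holds.
\begin{enumerate}
\item YES: there are a partition of $V$ into at most $k$ clusters and an $x^*\in[0,1]^\I$ with $Mx^*=b$ and $L(x^*)\succeq\gamma_\inn(I-\Pi)$. Here $\Pi$ is the orthogonal projection onto the vectors that are constant on each cluster.
\item NO: there are $k+1$ disjoint $\gamma_\out$-sparse sets, each of size at least $\beta n$.
\end{enumerate}
\end{definition}

\noindent\textbf{Queries and complexity.} The algorithm knows $n$ and the parameters, and can sample a uniformly random vertex. In a graph it can ask for the neighbors of a vertex. In a digraph it can ask for in-neighbors and out-neighbors. In a hypergraph it can ask for the hyperedges at a vertex and for their members. In a reweighting system, a query to a vertex, variable or equation returns the objects incident to it, with their coefficients. The answer must be correct with probability at least $2/3$. \emph{All parameters other than $n$ are constants, and $O(\cdot)$ and $o(\cdot)$ in the theorems and proofs may depend on them.}

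\subsection{Algorithmic Results}

There is an absolute constant $c>0$ for which the following four theorems hold, for all $k\ge1$, $d\ge3$ and $\beta,\delta,\varepsilon\in(0,1/2)$.

\begin{theorem}\label{thm:main}
Let $\gamma_\inn\in(0,1]$ and $\gamma_\out\le c\delta^2\gamma_\inn$. For every $D$, the problem \textbf{\textup{ReweightedPartitionTesting}}$(k,\gamma_\inn,\gamma_\out,\beta)$ on $D$-local systems can be solved with $O(n^{1/2+\delta})$ queries.
\end{theorem}

Neither the required ratio $\gamma_\out/\gamma_\inn$ nor the exponent depends on $D$, $k$ or $\beta$. This is what lets us carry the reweighted Cheeger inequalities over to testing.

\begin{theorem}\label{thm:vertex}
Let $\psi_\inn\in(0,1]$ and $\psi_\out\le c\delta^2\psi_\inn^2/\log d$. On graphs of maximum degree $d$, \textbf{\textup{VertexPartitionTesting}}$(k,\psi_\inn,\psi_\out,\beta)$ can be solved with $O(n^{1/2+\delta})$ queries.
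\end{theorem}

A graph of maximum degree $d$ is \emph{$\varepsilon$-far} from a property if more than $\varepsilon dn$ edges must be changed to reach a graph of maximum degree at most $d$ with the property.

\begin{theorem}\label{thm:test}
Let $\psi\in(0,1]$. There is an $O(n^{1/2+\delta})$-query tester for graphs of maximum degree $d$ that accepts $\psi$-vertex expanders and rejects graphs that are $\varepsilon$-far from being $(c\delta^2\psi^2/\log d)$-vertex expanders.
\end{theorem}

In a digraph or hypergraph, the degree of a vertex is the number of arcs or hyperedges that contain it, and $\vol(S)$ is the sum of the degrees in $S$. The conductance of a cut $(S,\bar S)$ is its size divided by $\min\{\vol(S),\vol(\bar S)\}$. In a digraph the size is $\min\{|E(S,\bar S)|,|E(\bar S,S)|\}$. In a hypergraph it is the number of hyperedges meeting both sides.

\begin{theorem}\label{thm:dh}
Let $\varphi_\inn\in(0,1]$, and consider inputs with all degrees in $[1,d]$ and known total volume. With $O(n^{1/2+\delta})$ queries one can distinguish inputs in which every cut has conductance at least $\varphi_\inn$ from inputs with a cut of conductance at most $\varphi_\out$ whose sides both have volume at least $\beta\vol(V)$, in each of these cases:
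\begin{enumerate}
\item digraphs, if $\varphi_\out\le c\delta^2\varphi_\inn^2/\log(2/\varphi_\inn)$;
\item hypergraphs with hyperedges of size between $2$ and $r$, if $\varphi_\out\le c\delta^2\varphi_\inn^2/\log r$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent cannot be $1/2$ at a constant gap. The lower bound of~\cite{CKKMP} holds for regular graphs of a fixed degree, so it gives $n^{1/2+\Omega(\psi_\out)}$ for $k=1$ and a constant $\psi_\inn$. Our exponent exceeds $1/2$ by a multiple of $\sqrt{\gamma_\out/\gamma_\inn}$, whereas for the simple random walk~\cite{CKKMP} obtain a linear dependence on this ratio. We do not know whether the square root, or the factor $\log d$, is necessary. Our hidden constants are large, and the last step of the tester is an exhaustive search that takes time $\exp(n^{O(\delta)})$.
\end{remark}

\subsection{Our techniques}

A natural plan is to alternate between finding the slow modes of the current walk and moving weight to the edges that these modes stretch. Detecting a mode spread over $s$ vertices takes about $\sqrt s$ walks. After an update, each step of each walk needs such a computation. The cost is therefore multiplied by $\sqrt s$ in every round, and two rounds can already cost $n$ queries.

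\paragraph{One update per scale.} We use $J=\Theta(\log n)$ rounds. Round $j$ extends a transition matrix whose rows are spread over $\Delta^{j-1}$ vertices to one whose rows are spread over $\Delta^j$, where $\Delta$ is a large constant. A row is sampled by a branching walk that takes its few expensive steps first and its many cheap steps last. Rows that fail to spread are scaled down. The weights follow online gradient ascent with very noisy gradients. We never compute a weight, since an unbiased sample of it is enough to take a step of the walk. Each round then multiplies the cost by only $\Delta^{1/2+\delta}$. In the YES case, the regret bound shows that almost no rows are scaled down and that the constraints are almost satisfied.

\paragraph{From many walks to one.} This process uses a different walk in each round, so it need not preserve the signal of a sparse cut. We average its generators, counting the scaling as killing. An entropy argument shows that each partial average has a large Rayleigh quotient on every nonnegative vector concentrated well below its scale. The partial averages also increase in the semidefinite order. We run a second branching walk with them. Its Gram matrix has trace $n^{O(\delta)}$. By an operator inequality of Ando--Furuta type, the eigenvectors of that matrix with eigenvalue at least $n^{-\delta}$ nearly span the indicator of every large sparse set.

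\paragraph{A short list of cuts.} It follows that every large sparse set is close to a halfspace in a feature space of dimension $n^{O(\delta)}$. One sample of $n^{O(\delta)}$ neighborhoods is enough to check, for all these halfspaces together, whether they are close to sparse sets.

\subsection{Related Work}

The closest work is~\cite{CKKMP}. From it we take the form of the testing problem, the use of Gram matrices of walk distributions, and the idea of paying a small power of $n$ to avoid a gap that depends on $n$. Our feature map resembles the dot product oracle of Gluch et al.~\cite{GKLMS} for the simple random walk; see~\cite{KKW} for a recent clustering oracle. Other recent testers concern large induced expanders~\cite{PS}, and tolerant bipartiteness and unique games~\cite{Y}. These works measure cuts by counting edges of an undirected graph.

The fastest mixing Markov chain was introduced by Boyd, Diaconis and Xiao~\cite{BDX} and related to vertex expansion in~\cite{OZ,KLT,JPV}. Louis, Raghavendra and Vempala~\cite{LRV} find a set of vertex expansion $O(\sqrt{\psi\log d})$ in polynomial time, and give a matching hardness result under the Small-Set Expansion Hypothesis. Building a well-mixing walk by online updates is the idea behind the cut-matching game~\cite{KRV} and matrix multiplicative weights~\cite{AK}, both of which read the entire graph. We also use Zinkevich's regret bound~\cite{Z}, a change of measure in the style of Donsker and Varadhan, Nash's method for bounding heat kernels, and the local simulation technique of Parnas and Ron~\cite{PR}.

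\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\clip$ for the projection of $\mathbb R$ onto $[0,1]$. A prime on a random vector marks an independent sample. If $Z$ is the average of $N$ independent copies of a random vector $Y$, then
\begin{equation}\label{eq:avg}
\E ZZ^\top\preceq(\E Y)(\E Y)^\top+\tfrac1N\E YY^\top.
\end{equation}
We use three published results. In the first two, $c_1\in(0,1]$ is an absolute constant.

\begin{fact}[\cite{KLT,JPV}]\label{fact:vertex}
Let $\psi\le1$ and $d\ge3$. A $\psi$-vertex expander with at least two vertices and degrees at most $d$ has nonnegative edge weights, summing to at most $1$ at each vertex, whose Laplacian has second smallest eigenvalue at least $c_1\psi^2/\log d$.
\end{fact}

\begin{fact}[\cite{LTW}]\label{fact:dh}
Suppose every cut of a digraph or hypergraph has conductance at least $\varphi$. Then there are weights $w_{uv}\ge0$ on unordered pairs such that
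\[
\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2\ge\lambda\min_{z\in\mathbb R}\sum_v\deg(v)(f(v)-z)^2\qquad\text{for all }f.
\]
For a digraph, $\lambda=c_1\varphi^2/\log(2/\varphi)$, and $w$ comes from a circulation with values in $[0,1]$ by forgetting directions. For a hypergraph of rank $r$, $\lambda=c_1\varphi^2/\log r$, and $w$ comes from letting each hyperedge distribute weight at most $1$ among the pairs it contains.
\end{fact}

\begin{fact}[\cite{Ando,FFK}]\label{fact:furuta}
If $X,Y$ are positive definite, $p,q>0$ and $\ln X\succeq p\ln Y$, then
\[
\ln(Y^qXY^q)\succeq(p+2q)\ln Y.
\]
\end{fact}

The usual form of Fact~\ref{fact:furuta} says that $\ln A\succeq\ln B$ implies $(B^qA^pB^q)^{2q/(p+2q)}\succeq B^{2q}$. To get ours, put $A=X^{1/p}$ and $B=Y$, and use the operator monotonicity of the logarithm. We also need the standard regret bound.

\begin{lemma}\label{lem:ogd}
Let $X_1=0$ and $X_{j+1}=\clip(X_j+G_j/\sqrt J)$, where $G_j$ is independent of $X_j$ and $\E G_j^2\le C$. Then for every $y\in[0,1]$,
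\[
\sum_{j=1}^J\E G_j\cdot(y-\E X_j)\le\tfrac12(1+C)\sqrt J.
\]
\end{lemma}
\begin{proof}
Clipping does not increase the distance to $y$. Hence
$\E(X_{j+1}-y)^2\le\E(X_j-y)^2-2J^{-1/2}\,\E G_j\,(y-\E X_j)+C/J$. Sum over $j$.
\end{proof}

\section{Algorithm for ReweightedPartitionTesting}

This section proves Theorem~\ref{thm:main}. We assume $\gamma_\out\le10^{-7}\delta^2\gamma_\inn$ and give a tester with $O(n^{1/2+16\delta})$ queries. Replacing $\delta$ by $\delta/16$ then gives the theorem. We may assume that $n$ is large, since otherwise the input can be read entirely.

Divide all $L_i$, as well as $\gamma_\inn$ and $\gamma_\out$, by $8D^2$. This preserves both promises, and we write $\gamma$ for the new $\gamma_\inn$. Now all weighted degrees of $L(x)$ are at most $1/8$. So $I-L(x)$ is symmetric, stochastic and positive definite for every $x\in[0,1]^\I$.

There are at most $Dn$ variables and $D^2n$ equations. Let the \emph{owner} of a variable $i$ be the first vertex of $V_i$, and the owner of an equation be the owner of its first variable. A vertex can list what it owns with $O(1)$ queries.

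Let $N\ge20$ be an integer constant, to be fixed in Lemma~\ref{lem:queries}, and put
\[
\Delta=\frac{N^2}{16},\qquad t=\Big\lceil\frac{4\ln\Delta}{\gamma}\Big\rceil,\qquad\rho=\Delta^{1/t},\qquad J=\lfloor\log_\Delta n\rfloor,\qquad s_j=\Delta^j.
\]
Note that $\rho\le1+\gamma/2$, that $tJ\le5\gamma^{-1}\ln n$, and that $\sum_{j\le J}s_j\le2n$.

\subsection{Sampling spread-out rows}

\begin{definition}
Let $A$ be a nonnegative $V\times V$ matrix with rows $a_v$. An \emph{$s$-sampler} for $A$ is a randomized procedure that, given $v$, returns a nonnegative vector $Y_v$ with mean $a_v$, such that for all $u,v$ and all vectors $z\ge0$,
\begin{equation}\label{eq:sampler}
\E\ip{Y_v}{z}^2\le s^{-1/2}\|z\|\ip{a_v}{z},\qquad
\E\ip{Y_u}{Y'_v}^2\le s^{-1}\ip{a_u}{a_v}.
\end{equation}
\end{definition}

Taking $z=a_v$ shows that $\|a_v\|^2\le1/s$. Returning $\one_v$ is a $1$-sampler for the identity matrix.

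Suppose we have an $s$-sampler for $A$ and can sample from the rows of a stochastic matrix $R$. The following procedure builds a sampler for a scaled version of $RA$. Here and below, every call uses fresh randomness.

\medskip
\noindent\textsc{Extend}$(v)$:
\begin{enumerate}
\item To draw $Z_v$, choose $u_1,\dots,u_N$ independently from row $v$ of $R$ and average $Y_{u_1},\dots,Y_{u_N}$.
\item Draw $\lceil5\ln N\rceil$ independent pairs $Z_v,Z'_v$. Set $\chi_v=1/N$ if $s\ip{Z_v}{Z'_v}>N^{-2}$ for some pair. Otherwise set $\chi_v=1$.
\item Draw a new $Z_v$ and return $\chi_vZ_v$.
\end{enumerate}

\begin{lemma}\label{lem:extend}
Let $Q$ be the diagonal matrix with entries $q_v=\E\chi_v\in[1/N,1]$. Then \textsc{Extend} is a $(\Delta s)$-sampler for $QRA$, and $\tr(I-Q)\le N^3s\|RA\|_F^2$.
\end{lemma}
\begin{proof}
Let $\bar a_v=\E Z_v$ be row $v$ of $RA$. Put $\nu_v=\sqrt s\|\bar a_v\|\le1$ and $\theta_v=\nu_v+1/N$. Let $C_v=\sum_uR(v,u)\E Y_uY_u^\top$. Averaging~\eqref{eq:sampler} gives
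\[
z^\top C_vz\le s^{-1/2}\|z\|\ip{\bar a_v}{z}\quad(z\ge0),\qquad
\tr(C_uC_v)\le s^{-1}\ip{\bar a_u}{\bar a_v}.
\]
By~\eqref{eq:avg}, $\E Z_vZ_v^\top\preceq\bar a_v\bar a_v^\top+C_v/N$. Together with Cauchy--Schwarz this yields
\begin{align}
\E\ip{Z_v}{z}^2&\le\theta_v\,s^{-1/2}\|z\|\ip{\bar a_v}{z},\label{eq:z1}\\
\E\ip{Z_u}{Z'_v}^2&\le\ip{\bar a_u}{\bar a_v}^2+\frac{\bar a_u^\top C_v\bar a_u+\bar a_v^\top C_u\bar a_v}{N}+\frac{\tr(C_uC_v)}{N^2}
\le\theta_u\theta_v\,s^{-1}\ip{\bar a_u}{\bar a_v}.\label{eq:z2}
\end{align}
The multiplier is independent of the last $Z_v$, and $\Delta^{-1/2}=4/N$. So the first claim follows once we show that $\theta_v\E\chi_v^2\le4q_v/N$.

If $\nu_v\le3/N$, this holds because $\chi_v^2\le\chi_v$. Suppose $\nu_v>3/N$. The statistic $s\ip{Z_v}{Z'_v}$ has mean $\nu_v^2$, and by~\eqref{eq:z2} its second moment is at most $\frac{16}9\nu_v^4$. By the Paley--Zygmund inequality it exceeds $\nu_v^2/9>N^{-2}$ with probability at least $4/9$. Hence $\Pr[\chi_v=1]\le(5/9)^{5\ln N}\le N^{-2}$, and $\E\chi_v^2\le2N^{-2}\le2q_v/N$. As $\theta_v\le2$, the inequality holds again.

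Finally, Markov's inequality gives $1-q_v\le\lceil5\ln N\rceil N^2\nu_v^2\le N^3\nu_v^2$ for every $v$. Summing over $v$ proves the second claim.
\end{proof}

\subsection{Learning the weights}

We now define matrices $A_j$ with $s_j$-samplers, and procedures that return random values $X_j(i)\in[0,1]$ for $i\in\I$. Start with $A_0=I$ and $X_1(i)=0$. Round $j=1,\dots,J$ is as follows.

\begin{enumerate}
\item \emph{The walk.} Let $x_j(i)=\E X_j(i)$ and $P_j=I-L(x_j)$. To take a step of $P_j$ from $v$, draw $X_j(i)$ for each $i$ with $v\in V_i$, and move according to row $v$ of $I-L(X_j)$. That row is affine in $X_j$, so the step has exactly the right distribution.

\item \emph{The next scale.} Apply Lemma~\ref{lem:extend} to $A_{j-1}$ with $R=P_j^t$. This gives multipliers $\chi_{j,v}$, a diagonal matrix $Q_j$, and an $s_j$-sampler for $A_j=Q_jP_j^tA_{j-1}$.

\item \emph{The gradient.} Let $B_{j,\tau}=P_j^\tau A_{j-1}$ and
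\begin{equation}\label{eq:grad}
g_j(i)=\sum_{\tau=0}^{t-1}s_{j-1}\rho^\tau\tr\big(B_{j,\tau}^\top L_iB_{j,\tau}\big)-\big(M^\top(Mx_j-b)\big)(i).
\end{equation}
We draw an unbiased estimate $G_j(i)$ of this number. The trace is the sum over $u,v\in V_i$ of $L_i(u,v)$ times the inner product of rows $u$ and $v$ of $B_{j,\tau}$. To estimate an inner product, take independent $\tau$-step walks from $u$ and $v$, and call the sampler for $A_{j-1}$ at the two endpoints. In the last term of~\eqref{eq:grad}, replace $x_j$ by samples of $X_j$.

\item \emph{The update.} To draw $X_{j+1}(i)$, draw $X_j(i)$ and $G_j(i)$ independently and return $\clip(X_j(i)+G_j(i)/\sqrt J)$.
\end{enumerate}

The objects $x_j,P_j,Q_j,A_j,g_j$ are \emph{deterministic} functions of the input. The algorithm only samples from them, by recursive calls. By~\eqref{eq:sampler}, each estimated inner product in step~3 has second moment at most $s_{j-1}^{-2}$. Hence $\E G_j(i)^2=O(1)$, uniformly in $j$.

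\begin{lemma}\label{lem:queries}
If $N$ is large enough in terms of $D,\gamma,\delta$, then $\Delta^{1/2+\delta}\ge2N$, and each of the following takes at most $s_j^{1/2+\delta}$ queries: a call to the sampler for $A_j$, a draw of $\chi_{j,v}$, and a draw of $X_{j+1}(i)$.
\end{lemma}
\begin{proof}
Let $\kappa_j$ be one more than the largest of these costs, so $\kappa_0=1$. In this proof $C$ denotes constants depending only on $D$. A step of $P_j$ costs at most $C\kappa_{j-1}$. So a walk of at most $t$ steps, followed by a call to the sampler for $A_{j-1}$, costs at most $Ct\kappa_{j-1}$. \textsc{Extend} does this at most $CN\ln N$ times, and step~3 at most $Ct$ times. Therefore
\[
\kappa_j\le Ct^2N\ln N\cdot\kappa_{j-1}.
\]
Since $t\le10\gamma^{-1}\ln N$ and $\Delta^{1/2+\delta}=(N/4)^{1+2\delta}$, the factor is at most $\Delta^{1/2+\delta}$ for large $N$.
\end{proof}

Fix such an $N$. The \emph{defect} of the input is
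\[
\zeta=\frac1{nJ}\sum_{j=1}^J\Big(\|Mx_j-b\|^2+\tr(I-Q_j)\Big).
\]

\begin{lemma}\label{lem:defect}
In the YES case, $\zeta=O(J^{-1/2})$.
\end{lemma}
\begin{proof}
Put $U_{j,\tau}=s_{j-1}\rho^\tau\|B_{j,\tau}\|_F^2$ for $0\le\tau\le t$. Then $U_{1,0}=n$. Since $P_j$ and $Q_j$ are contractions, $U_{j,\tau+1}\le\rho U_{j,\tau}$ and $U_{j+1,0}\le U_{j,t}$.

We compare the energy of $B=B_{j,\tau}$ under $x_j$ and under $x^*$. From $L(x_j)\preceq I-P_j^2$ we get
\[
s_{j-1}\rho^\tau\tr(B^\top L(x_j)B)\le U_{j,\tau}-\rho^{-1}U_{j,\tau+1}\le U_{j,\tau}-U_{j,\tau+1}+\tfrac\gamma2U_{j,\tau}.
\]
The matrix $B$ has operator norm at most $1$ and $\Pi$ has rank at most $k$, so $\|\Pi B\|_F^2\le k$. The promise then gives
\[
s_{j-1}\rho^\tau\tr(B^\top L(x^*)B)\ge\gamma U_{j,\tau}-\gamma ks_j.
\]
Also, $Mx^*=b$ implies $-\ip{M^\top(Mx_j-b)}{x^*-x_j}=\|Mx_j-b\|^2$. Now sum over $j$ and $\tau<t$. The differences $U_{j,\tau}-U_{j,\tau+1}$ add up to at most $n$, so
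\[
\sum_j\ip{g_j}{x^*-x_j}\ge\frac\gamma2\sum_jU_{j,0}+\sum_j\|Mx_j-b\|^2-n-2\gamma ktn.
\]
By Lemma~\ref{lem:ogd}, applied to each variable, the left side is $O(n\sqrt J)$. So both sums on the right are $O(n\sqrt J)$. Finally, Lemma~\ref{lem:extend} gives $\tr(I-Q_j)\le N^3U_{j,0}$.
\end{proof}

\subsection{Averaging the learned walks}

The results of this subsection hold for every input. Define
\[
\bar L_j=\frac1J\sum_{l=1}^j\Big(L(x_l)+N(I-Q_l)\Big).
\]
The denominator is $J$ for every $j$, so $0\preceq\bar L_1\preceq\dots\preceq\bar L_J\preceq2NI$.

\begin{lemma}\label{lem:nash}
For every nonzero vector $f\ge0$,
\[
f^\top\bar L_jf\ge\frac{\|f\|^2}{8tJ}\ln\frac{s_j\|f\|^2}{\|f\|_1^2}.
\]
\end{lemma}
\begin{proof}
We may assume $\|f\|=1$. The rows of $A_j$ have norm at most $s_j^{-1/2}$, so $f^\top A_jf\le\|f\|_1s_j^{-1/2}$. It therefore suffices to show that
\begin{equation}\label{eq:dv}
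\ln(f^\top A_jf)\ge-4tJ\,f^\top\bar L_jf.
\end{equation}
Write $A_j=R_1\cdots R_p$, where each $Q_l$ with $l\le j$ appears once and each $P_l$ appears $t$ times. Let $\pi(v)=f(v)^2$ and $\omega_i(u,v)=f(u)R_i(u,v)f(v)$. For each $i$ we will choose a probability distribution $\mu_i$ on the support of $\omega_i$ with both marginals equal to $\pi$.

Consider the Markov chain $v_0,\dots,v_p$ in which $(v_{i-1},v_i)$ has law $\mu_i$. Expand $f^\top A_jf$ as a sum over sequences of vertices. The term of a sequence, divided by its probability under the chain, is $\prod_i(\omega_i/\mu_i)(v_{i-1},v_i)$. All terms are nonnegative, so Jensen's inequality gives
\[
\ln(f^\top A_jf)\ge-\sum_{i=1}^p\sum_{u,v}\mu_i(u,v)\ln\frac{\mu_i(u,v)}{\omega_i(u,v)}.
\]
We bound the inner sum for the two kinds of factor.

If $R_i=Q_l$, put $\mu_i(v,v)=\pi(v)$. Since $q_v\ge1/N$, the inner sum is
$\sum_v\pi(v)\ln(1/q_v)\le Nf^\top(I-Q_l)f$.

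If $R_i=P_l$, let $w$ be the edge weights of $L(x_l)$ and let $\mathcal E=f^\top L(x_l)f$. Drop the index $i$. Put $\mu(u,v)=w_{uv}\min\{\pi(u),\pi(v)\}$ for $u\ne v$, and put the remaining mass of each $\pi(u)$ on $(u,u)$. The total mass of $\omega$ is $1-\mathcal E$. Using $\ln y\le y-1$, and summing over the support of $\omega$,
\[
\sum\mu\ln\frac\mu\omega\le\mathcal E+\sum\frac{(\mu-\omega)^2}{\omega}.
\]
A term with $u\ne v$ is at most $w_{uv}(f(u)-f(v))^2$, so these terms add up to at most $2\mathcal E$. On the diagonal, $\omega(u,u)\ge\frac78f(u)^2$ and
\[
0\le\mu(u,u)-\omega(u,u)=\sum_vw_{uv}(\pi(u)-\pi(v))_+\le2f(u)\sum_vw_{uv}(f(u)-f(v))_+.
\]
By Cauchy--Schwarz and $\sum_vw_{uv}\le1/8$, the term of $(u,u)$ is at most $\sum_vw_{uv}(f(u)-f(v))_+^2$. These terms add up to at most $\mathcal E$. So the inner sum is at most $4\mathcal E$.

Adding the bounds over all factors proves~\eqref{eq:dv}.
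\end{proof}

We now define the second walk. Let $j_0=\lceil\delta J\rceil$ and $t'=\lceil32Nt/\delta\rceil$, and put
\[
H_j=I-\frac{\bar L_j}{4N},\qquad F_{j_0}=I,\qquad F_j=H_j^{t'}F_{j-1}\quad(j_0<j\le J),\qquad F=F_J,\qquad K=FF^\top.
\]
Each $H_j$ is symmetric and nonnegative, has row sums at most $1$, and satisfies $\frac12I\preceq H_j\preceq I$. Hence $F_j$ is nonnegative with row and column sums at most $1$, and $0\prec K\preceq I$.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] Every column of $F_j$ has squared norm at most $1/s_{j-j_0}$.
\item[(b)] $-\ln K\preceq\dfrac{165\ln n}{\delta\gamma}\,\bar L_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $j$; the case $j=j_0$ is clear. Follow a column of $F_{j-1}$ as it is multiplied $t'$ times by $H_j$. The current vector $f$ is nonnegative, has $\|f\|_1\le1$, and its Euclidean norm never grows. As long as $\|f\|^2>1/s_{j-j_0}$, the logarithm in Lemma~\ref{lem:nash} is at least $j_0\ln\Delta\ge\delta J\ln\Delta$. In that case
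\[
\|H_jf\|^2\le f^\top H_jf\le\Big(1-\frac{\delta\ln\Delta}{32Nt}\Big)\|f\|^2.
\]
If this happens $t'$ times, the squared norm falls by a factor of at least $\Delta$, as required.

(b) We claim that $\ln(F_jF_j^\top)\succeq2t'(j-j_0)\ln H_j$ for $j>j_0$. For $j=j_0+1$ this is an equality. For larger $j$ we have $H_{j-1}\succeq H_j$, and so $\ln H_{j-1}\succeq\ln H_j$. The inductive step is then Fact~\ref{fact:furuta} with $X=F_{j-1}F_{j-1}^\top$, $Y=H_j$, $p=2t'(j-1-j_0)$ and $q=t'$.

Since $-\ln(1-y)\le2y$ on $[0,1/2]$, the claim gives $-\ln K\preceq(t'J/N)\bar L_J$. Finally, $t'J/N\le33tJ/\delta\le165\ln n/(\delta\gamma)$.
\end{proof}

\begin{lemma}\label{lem:rows}
Given $v$, one can draw with $O(n^{1/2+\delta})$ queries a vector $W_v$ whose mean is row $v$ of $F$. The matrix $\Sigma=\sum_v\E W_vW_v^\top$ satisfies $\tr(\Sigma^2)=O(n^\delta)$.
\end{lemma}
\begin{proof}
To take a step of $H_j$ from $v$, choose $l$ uniformly from $\{1,\dots,J\}$. If $l>j$, stay at $v$. Otherwise draw $\chi_{l,v}$ and the values of $X_l$ at $v$, and use row $v$ of
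$I-L(X_l)/(4N)-(1-\chi_{l,v})I/4$. With the missing probability the walk is killed. By Lemma~\ref{lem:queries} a step costs $O(s_j^{1/2+\delta})$ queries.

Let $W_v^{(j_0)}=\one_v$. To draw $W_v^{(j)}$, run $N$ independent $t'$-step walks of $H_j$ from $v$. Draw $W^{(j-1)}$ at each endpoint, use the zero vector for a killed walk, and average. The mean is row $v$ of $F_j$. The cost is $N$ times the cost for $j-1$, plus $O(s_j^{1/2+\delta})$. Since $\Delta^{1/2+\delta}\ge2N$, the total is $O(s_j^{1/2+\delta})$. Put $W_v=W_v^{(J)}$.

Let $\Sigma_j=\sum_v\E W_v^{(j)}W_v^{(j)\top}$. The column sums of $H_j^{t'}$ are at most $1$, so~\eqref{eq:avg} gives
\[
\Sigma_j\preceq F_j^\top F_j+\Sigma_{j-1}/N.
\]
By Lemma~\ref{lem:kernel}(a), $\|F_j^\top F_j\|_F\le\|F_j\|_F\le\sqrt{n/s_{j-j_0}}$. The Frobenius norm is monotone on positive semidefinite matrices, and $N=4\sqrt\Delta$. Induction therefore gives $\|\Sigma_j\|_F\le2\sqrt{n/s_{j-j_0}}$. It remains to note that $s_{J-j_0}\ge n^{1-\delta}/\Delta^2$.
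\end{proof}

\subsection{A short list of candidate sets}

Let $m=\lceil n^{7\delta}\rceil$. Choose independent uniform vertices $y_1,\dots,y_m$ and draw $W_{y_1},\dots,W_{y_m}$ independently. For every vertex $v$, let $\bar W_v$ be the average of $m$ further independent draws of $W_v$, and define
\[
\Phi(v)=\big(\ip{\bar W_v}{W_{y_1}},\dots,\ip{\bar W_v}{W_{y_m}}\big)\in\mathbb R^m.
\]
In the analysis all of $\Phi$ is drawn in advance. The algorithm draws $\bar W_v$ when it first needs it and then stores it. This costs $O(n^{1/2+8\delta})$ queries per vertex.

A \emph{candidate} is a set of the form $\{v:\ip{\Phi(v)}{z}>1/2\}$ with $z\in\mathbb R^m$. This family has VC dimension at most $m$, so there are at most $(n+1)^m$ candidates.

\begin{lemma}\label{lem:list}
Suppose $\zeta\le2J^{-1/4}$, and let $S$ be a $\gamma_\out$-sparse set with $|S|\ge\beta n$. With probability $1-o(1)$, some candidate $T$ satisfies $|T\triangle S|\le|S|/1000$.
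\end{lemma}
\begin{proof}
By the definition of sparsity and Cauchy--Schwarz,
\[
\one_S^\top\bar L_J\one_S\le\gamma_\out|S|+Dn\sqrt\zeta+Nn\zeta=\gamma_\out|S|+o(n).
\]
Let $g$ be the projection of $\one_S$ onto the eigenspaces of $K$ with eigenvalue at least $n^{-\delta}$. The matrix $-\ln K$ is positive semidefinite, and is at least $\delta\ln n$ on the other eigenspaces. So Lemma~\ref{lem:kernel}(b) gives
\begin{equation}\label{eq:close}
\|\one_S-g\|^2\le\frac{165}{\delta^2\gamma}\one_S^\top\bar L_J\one_S\le2\cdot10^{-5}|S|+o(n).
\end{equation}

Let $h=K^{-1}g$. We bound its entries by writing $h=F(F^\top K^{-2}g)$. We have $\|K^{-2}g\|\le n^{1/2+2\delta}$. The columns of $F$ have norm $O(n^{-1/2+\delta/2})$, and its row sums are at most $1$. Hence $\|h\|_\infty^2=O(n^{5\delta})$.

Define
\[
\hat p=\frac nm\sum_{l=1}^mh(y_l)W_{y_l},\qquad\hat g(v)=\ip{\bar W_v}{\hat p}.
\]
Then $\E\hat p=F^\top h$, so $\E F\hat p=g$. Given $\hat p$, the mean of $\hat g$ is $F\hat p$. We bound the two sources of error in turn. Since $F^\top F\preceq\Sigma$,
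\[
\E\|F\hat p-g\|^2\le\frac nm\sum_yh(y)^2\,\E\|FW_y\|^2\le\frac nm\|h\|_\infty^2\tr(\Sigma^2).
\]
By convexity of the quadratic form of $\Sigma$,
\[
\E\|\hat g-F\hat p\|^2\le\frac1m\E\,\hat p^\top\Sigma\hat p\le\frac nm\sum_yh(y)^2\,\E\,W_y^\top\Sigma W_y\le\frac nm\|h\|_\infty^2\tr(\Sigma^2).
\]
By Lemma~\ref{lem:rows} both bounds are $O(n^{1-\delta})$. So $\|\hat g-g\|^2=o(n)$ with probability $1-o(1)$.

The set $T=\{v:\hat g(v)>1/2\}$ is a candidate, and
\[
|T\triangle S|\le4\|\hat g-\one_S\|^2\le8\|\hat g-g\|^2+8\|g-\one_S\|^2.
\]
By~\eqref{eq:close} this is at most $|S|/1000$ for large $n$.
\end{proof}

\subsection{Testing the candidates}

A candidate close to a sparse set need not be sparse itself. We therefore use a score that allows it to be corrected. Let $\xi=\beta\gamma/1000$. For $T\subseteq V$, $f\in[0,1]^V$ and $x\in[0,1]^\I$, put
\[
\Psi_T(f,x)=f^\top L(x)f+\gamma\|f-\one_T\|^2-\frac{D^2}{\xi}\|Mx-b\|^2,\qquad
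\cost(T)=\min_f\max_x\Psi_T(f,x).
\]

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(a)] If $S$ is $\gamma_\out$-sparse, then $\cost(T)\le\gamma_\out|S|+\gamma|S\triangle T|+\xi n$.
\item[(b)] In the YES case, for every $T$ there is a union $U$ of clusters with $|T\triangle U|\le4\cost(T)/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $f=\one_S$. An equation with residual $y$ contributes at most $|y|-D^2y^2/\xi\le\xi/D^2$, and there are at most $D^2n$ equations.

(b) For every $f$,
\[
\Psi_T(f,x^*)\ge\gamma\|(I-\Pi)f\|^2+\gamma\|f-\one_T\|^2\ge\tfrac\gamma2\|(I-\Pi)\one_T\|^2.
\]
If $T$ contains a fraction $p$ of a cluster $C$, then $C$ contributes $|C|p(1-p)\ge\frac12|C|\min\{p,1-p\}$ to the last squared norm. Let $U$ be the union of the clusters with $p>1/2$.
\end{proof}

\begin{lemma}\label{lem:estimate}
With $O(n^{1/2+16\delta})$ queries and with probability $1-o(1)$, one can estimate within $\pm\xi n$ the cost of every candidate and the size of every union of at most $k+1$ candidates.
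\end{lemma}
\begin{proof}
The function $\Psi_T$ is convex in $f$ and concave in $x$, and its partial derivatives are $O(1)$. Starting from zero, run $R$ simultaneous rounds of clipped gradient descent in $f$ and ascent in $x$, with step size $1/\sqrt R$. Let $(f_\tau,z_\tau)$ be the iterates, and let $\bar\Psi$ be the average of $\Psi_T(f_\tau,z_\tau)$. Apply Lemma~\ref{lem:ogd} to each coordinate. For all $f$ and $x$ we get
\[
\frac1R\sum_\tau\Psi_T(f_\tau,x)-O(n/\sqrt R)\le\bar\Psi\le\frac1R\sum_\tau\Psi_T(f,z_\tau)+O(n/\sqrt R).
\]
On the right, take the optimal $f$. On the left, use convexity in $f$ and maximize over $x$. For a large constant $R$ this gives $|\bar\Psi-\cost(T)|\le\xi n/2$.

Group the terms of $\bar\Psi$ by owner. This writes $\bar\Psi$ as a sum over $v\in V$ of terms of size $O(1)$. The term of $v$ depends only on the system and on $T$ within $O(R)$ incidence steps of $v$. This neighborhood has constant size and does not depend on $T$. The size of a union is a sum of the same kind.

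Condition on $\Phi$. There are at most $2(n+1)^{m(k+1)}$ sums to estimate. Sample $O(m\log n)$ vertices and evaluate $\Phi$ on their neighborhoods. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this estimates all the sums within $\xi n/2$. The number of queries is $O(m\log n\cdot n^{1/2+8\delta})=O(n^{1/2+16\delta})$.
\end{proof}

We can now state the tester.

\medskip
\noindent\textsc{ReweightedPartitionTest}:
\begin{enumerate}
\item Estimate $\zeta$ from $J$ independent samples, as described below. Reject if the estimate exceeds $J^{-1/4}$.
\item Compute the estimates of Lemma~\ref{lem:estimate}.
\item Reject if there are candidates $T_1,\dots,T_{k+1}$, with estimated sizes $n_1,\dots,n_{k+1}\ge0.9\beta n$, such that
\begin{enumerate}
\item[(i)] the estimated cost of each $T_i$ is at most $\gamma n_i/100$, and
\item[(ii)] for each nonempty $\mathcal A\subseteq\{1,\dots,k+1\}$, the estimated size of $\bigcup_{i\in\mathcal A}T_i$ is at least $0.9\sum_{i\in\mathcal A}n_i$.
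\end{enumerate}
Otherwise accept.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For one sample in step~1, choose $j$ and $v$ uniformly. Take $1-\chi_{j,v}$, and for each equation owned by $v$ add the product of its residuals at two independent draws of $X_j$. The result is bounded by a constant and has mean $\zeta$. By Chebyshev's inequality, the estimate is within $J^{-1/4}/2$ of $\zeta$ with probability $1-o(1)$. The tester makes $O(n^{1/2+16\delta})$ queries in total. Assume from now on that all its estimates are accurate.

\emph{The NO case.} If $\zeta>2J^{-1/4}$, step~1 rejects. Otherwise let $S_1,\dots,S_{k+1}$ be the promised sets. By Lemma~\ref{lem:list}, with probability $1-o(1)$ there are candidates with $|T_i\triangle S_i|\le|S_i|/1000$. Since $\xi n\le\gamma|S_i|/1000$, we have $0.998|S_i|\le n_i\le1.002|S_i|$. By Lemma~\ref{lem:score}(a), the estimated cost of $T_i$ is at most $0.004\gamma|S_i|$, which gives~(i). The $S_i$ are disjoint, so the union in~(ii) has estimated size at least $0.998\sum_{i\in\mathcal A}|S_i|$. Thus step~3 rejects.

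\emph{The YES case.} By Lemma~\ref{lem:defect}, step~1 does not reject. Suppose step~3 does. Then $\xi n\le\gamma n_i/900$ for each $i$. By~(i) and Lemma~\ref{lem:score}(b), there are unions $U_i$ of clusters with $|T_i\triangle U_i|\le0.045n_i$. In particular $|U_i|\le1.05n_i$. By~(ii), every nonempty $\mathcal A$ satisfies
\[
\Big|\bigcup_{i\in\mathcal A}U_i\Big|\ge0.85\sum_{i\in\mathcal A}n_i>\frac12\sum_{i\in\mathcal A}|U_i|.
\]
So some cluster lies in exactly one $U_i$ with $i\in\mathcal A$. Start with all $k+1$ indices. Repeatedly choose such a cluster and delete its index from $\mathcal A$. This produces $k+1$ distinct clusters, a contradiction.
\end{proof}

\section{Applications}

\subsection{Vertex expansion}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
For each edge $e$, take a variable $x(e)$ whose Laplacian is that of $e$. For each vertex $v$, take a slack variable $x(v)$ with zero Laplacian on $\{v\}$, and the equation $x(v)+\sum_{e\ni v}x(e)=1$. This system is $(d+1)$-local, and each query to it takes $O(1)$ queries to $G$.

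In the YES case, apply Fact~\ref{fact:vertex} to each cluster with at least two vertices, and give weight zero to the edges between clusters. This gives a solution $x^*$ with $\gamma_\inn=c_1\psi_\inn^2/\log d$.

Every edge leaving a set $S$ has an endpoint in $\Gamma_G(S)$. So for all $x\in[0,1]^\I$,
\[
\one_S^\top L(x)\one_S\le\sum_{v\in\Gamma_G(S)}\sum_{e\ni v}x(e)\le|\Gamma_G(S)|+\|Mx-b\|_1.
\]
In the NO case the promised sets are therefore $\psi_\out$-sparse. Apply Theorem~\ref{thm:main}, decreasing $c$ as needed.
\end{proof}

To obtain a property tester we need a repair lemma. A similar statement appears in~\cite{CS}. We include a proof because we need the loss in expansion to be independent of $d$.

\begin{lemma}\label{lem:far}
Let $0<\alpha\le1/6$, $n\ge3$ and $\beta=\min\{\varepsilon/2,1/(4d)\}$. If $G$ is $\varepsilon$-far from being an $(\alpha/6)$-vertex expander, then it has disjoint sets $S_1,S_2$ with $|S_i|\ge\beta n$ and $|\Gamma_G(S_i)|\le2\alpha|S_i|$.
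\end{lemma}
\begin{proof}
Start with $B=\emptyset$ and write $H=G-B$. While $|B|<\beta n$ and $H$ has a set $X$ with $|X|\le|H|/2$ and $|\Gamma_H(X)|<\alpha|X|$, add $X$ to $B$. At all times $|\Gamma_G(B)|\le\alpha|B|$ and $|B|\le0.6n$.

Suppose the process ends with $|B|\ge\beta n$. Take $S_1=B$ and $S_2=V\setminus(B\cup\Gamma_G(B))$. Then $|S_2|\ge0.3n$ and $\Gamma_G(S_2)\subseteq\Gamma_G(B)$, so both sets are as required.

Otherwise $H$ is an $\alpha$-vertex expander on at least $0.9n$ vertices. It is connected, so it has a matching of size at least $n/(4d)\ge|B|$. Delete all edges at $B$, and use each vertex of $B$ to subdivide a different edge of the matching. This changes at most $(d+3)|B|\le\varepsilon dn$ edges and keeps the degrees at most $d$. We show that the new graph $G'$ is an $(\alpha/6)$-vertex expander, which is a contradiction.

Let $|S|\le n/2$, and put $S_0=S\setminus B$ and $\sigma=|\Gamma_{G'}(S)|$. A vertex of $\Gamma_H(S_0)$ either lies in $\Gamma_{G'}(S)$ or is joined to $S_0$ through a subdivision vertex that does. Each subdivision vertex is used for at most one such vertex. Hence $|\Gamma_H(S_0)|\le\sigma$. The vertices of $S\cap B$ have disjoint neighborhoods inside $S_0\cup\Gamma_{G'}(S)$, so $|S|\le2|S_0|+\sigma$.

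If $|S_0|\le|H|/2$, then $\sigma\ge\alpha|S_0|$. If not, note that $|S_0|\le\frac59|H|$, and apply the expansion of $H$ to the complement of $S_0\cup\Gamma_H(S_0)$ in $H$. This gives $\sigma\ge\alpha(\frac49|H|-\sigma)$, and so $\sigma\ge\frac25\alpha|S_0|$. In both cases $|S|\le6\sigma/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Apply Theorem~\ref{thm:vertex} with $k=1$, $\psi_\inn=\psi$, the largest permitted $\psi_\out$, and $\beta$ as in Lemma~\ref{lem:far}. Use that lemma with $\alpha=\psi_\out/2$, and divide $c$ by $12$.
\end{proof}

\subsection{Digraphs and hypergraphs}

\begin{proof}[Proof of Theorem~\ref{thm:dh}]
To measure sets by volume, replace each vertex $v$ by $\deg(v)$ copies. A uniform copy can be drawn by rejection sampling. Represent a unit edge $\{u,v\}$ by giving weight $1/(\deg(u)\deg(v))$ to each pair made of a copy of $u$ and a copy of $v$. For each $v$, add an unconstrained variable whose graph is the clique on the copies of $v$, with weights $1/\deg(v)$.

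Suppose these clique variables equal $1$ and the other variables give pair weights $w$. Let $f$ be a vector on the copies, and let $\bar f$ be obtained by averaging it over the copies of each vertex. By convexity, the quadratic form of the system at $f$ is at least
\[
\|f-\bar f\|^2+\sum_{\{u,v\}}w_{uv}(\bar f(u)-\bar f(v))^2.
\]
So the weights of Fact~\ref{fact:dh} give a YES instance with $k=1$ and $\gamma_\inn=\min\{\lambda,1\}$, provided they satisfy the equations. For any values of the variables, the form at the indicator of all copies of $S$ equals the weight that $w$ gives to the cut $(S,\bar S)$.

For a digraph, take one variable for each arc, representing the edge between its ends. The equations say that inflow equals outflow at each vertex. For any $x$, the weights of $E(S,\bar S)$ and $E(\bar S,S)$ differ by at most $\|Mx\|_1$. The cut therefore has weight at most
\[
2\min\{|E(S,\bar S)|,|E(\bar S,S)|\}+\|Mx\|_1.
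\]

For a hypergraph, give each hyperedge one variable for each pair it contains, one slack variable, and an equation saying that these sum to $1$. The weight of a cut is then at most the number of hyperedges crossing it, plus $\|Mx-b\|_1$.

In both systems the weights of Fact~\ref{fact:dh} extend to a solution, and both sides of a cut of conductance at most $\varphi_\out$ are $2\varphi_\out$-sparse. Both systems are $D$-local for a $D$ depending only on $d$ and $r$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also applies to ordinary edge cuts. Fix $\ell$, and take a variable for each simple path of length at most $\ell$, representing an edge between its ends. Use slack variables to require that each edge of $G$ carry total weight at most $1$. Every set $S$ is then $(|E(S,\bar S)|/|S|)$-sparse. So the tester can use the spectral gap of the best demand graph that can be routed in $G$ along short paths. For an expander whose edges have all been subdivided to length $\ell/2$, this gap has the order of the conductance rather than of its square. This does not remove the quadratic loss on all graphs.
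\end{remark}

\end{document}
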